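\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\crd}{\models^{c}}
\newcommand{\skp}{\models^{s}}
\newcommand{\mcs}{\models^{cs}}
\newcommand{\msc}{\models^{sc}}
\newcommand{\tup}[1]{\langle #1 \rangle}
\newcommand{\SM}{\mathsf{SM}}
\newcommand{\LM}{\mathsf{LM}}
\newcommand{\Voc}{\mathsf{Voc}}
\newcommand{\Even}{\mathsf{Even}}
\newcommand{\Odd}{\mathsf{Odd}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\pr}[1]{\mathit{#1}}
\newcommand{\Ppar}{\mathrm{P}^{\mathrm{NEXP}}_{\|}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Mixed Open Inference, Abduction and ASP}
\author{Claude}
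\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An open logic program can be completed by any set of rules, finite or
infinite, whose heads are open predicates. Bonatti embedded credulous and
skeptical reasoning over such completions into answer set programming (ASP).
He left the two mixed forms of open inference unresolved, and conjectured
that they have no polynomial reduction to normal programs.

We characterize mixed inference for all countable open programs and all
first-order queries over the symbols of the program. For finite,
function-free open programs this gives a polynomial embedding of all four
forms of open inference into ASP, using at most $2k+2$ independent calls,
where $k$ is the number of constants that a completion may add. In this case
mixed inference is complete for polynomial time with parallel access to NEXP,
and a single call suffices iff $\mathrm{NEXP}=\mathrm{coNEXP}$. For ground
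programs and queries, mixed inference of type~I is DP-complete. With function
symbols, type~I inference from a finite open program still reduces to
finitely many ASP calls if the query is existential. For universal queries it
is complete for $\Sigma^1_1$ relative to Kleene's $\mathcal O$, so no
algorithm with an ASP oracle decides it.
\end{abstract}

\section{Introduction}

Open logic programs \cite{Bo01} describe specifications that have to be
verified before all of their parts are available, such as a security policy
with a missing component. Some predicates are declared \emph{open}. A
\emph{completion} supplies further rules for them, and it may introduce new
individuals.

A completion may have many stable models, so there are two quantifiers to
choose, one over completions and one over models. Credulous and skeptical open
inference use the same quantifier twice. The two \emph{mixed} inferences
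alternate them. Type~I asks whether the missing component can be written so
that a property is guaranteed. Type~II asks whether a property remains
possible however the component is written.

Bonatti \cite[Theorem~4.6, Corollaries~4.7 and~4.8]{Bo02} embedded credulous
and skeptical open inference into answer set programming (ASP), and obtained
their complexity in the finite, function-free case. His translation collects
the stable models of all completions in a single set. It does not record which
models belong to the same completion, and so it does not cover mixed
inference. He left a complete embedding as an open problem, and conjectured
that mixed inference has no polynomial reduction to normal programs.

Later work has addressed unbounded domains \cite{Bo03,Bo04,HVV08}, and the
equivalence of two programs under all extensions with prescribed head and body
alphabets \cite{Wo08,TW09}. The latter is the closest to our setting, but it
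can be analyzed one stable model at a time. The quantifier pattern of type~I
appears in cautious abduction, which is $\Sigma^p_2$-complete for
propositional normal programs \cite{EGL97}. There, however, only facts can be
added, and we shall see that this changes the problem. A calculus for mixed
inference was proposed in \cite{Bo01}. We know of no earlier embedding or exact
complexity bound for it.

In this paper we solve the embedding problem. Throughout, completions may be
infinite, and queries do not mention the symbols that a completion is free to
add or omit. Our contributions are as follows.

\begin{itemize}
\item
We characterize mixed inference for all countable open programs and all
first-order queries (Theorem~\ref{thm:char}). Over a finite Herbrand base we
also determine which families of interpretations are the set of \emph{all}
stable models of some completion (Theorem~\ref{thm:families}).

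\item
We extend the embedding into ASP to all four forms of open inference
(Theorem~\ref{thm:embed}). The extension holds for every query if the domain
is finite. For arbitrary domains it holds for existential queries of type~I
and universal queries of type~II. If some open predicate occurs in no rule
head, then in these cases mixed inference coincides with credulous or
skeptical open inference.

\item
For finite, function-free open programs we find the exact complexity of mixed
inference (Theorem~\ref{thm:complexity}). Read as a statement about many-one
reductions between function-free programs, Bonatti's conjecture is equivalent
to $\mathrm{NEXP}\neq\mathrm{coNEXP}$. For ground programs and queries it is
equivalent to $\mathrm{NP}\neq\mathrm{coNP}$.

\item
The restriction on queries cannot be removed. With function symbols, type~I
inference of a universal query is complete for $\Sigma^1_1$ relative to
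Kleene's $\mathcal O$ (Theorem~\ref{thm:hyper}). Here the conjecture holds
unconditionally, even for Turing reductions with no time bound.
\end{itemize}

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:abd} compares
mixed inference with abduction and proves the characterizations. The embedding
and its complexity are in Section~\ref{sec:asp}, and its limits in
Section~\ref{sec:fun}. Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prel}

All languages are countable. A \emph{program} is a possibly infinite set of
normal rules with finite bodies. For a set of atoms $D$, let
$\neg D=\{\neg a\mid a\in D\}$. Interpretations are sets of ground atoms. For a
ground program $G$, the reduct $G^M$ is obtained by deleting the rules that
contain some $\neg a$ with $a\in M$, and then all remaining negative literals.
$M$ is a \emph{stable model} of $G$ if it equals the least model $\LM(G^M)$
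\cite{GL88}. The set of stable models is $\SM(G)$. A nonground program stands
for its instantiation over its own Herbrand domain; as in \cite{Bo02}, rules
need not be safe. A program is \emph{consistent} if it has a stable model. It
entails a sentence \emph{credulously} if some stable model satisfies it, and
\emph{skeptically} if all stable models do.

We use three standard properties of ground programs.
\begin{description}
\item[(P1)] If $M\in\SM(G)$ and $M$ satisfies the rules of $G'$, then
$M\in\SM(G\cup G')$.
\item[(P2)] $\SM(G)$ is an antichain under inclusion.
\item[(P3)] If $M\in\SM(G)$ and $E\subseteq M$ is finite, then there is a
finite set $D$ of atoms of $G$, disjoint from $M$, such that
$E\subseteq\LM(G^N)$ for all $N$ disjoint from $D$.
\end{description}
To see (P3), derive the atoms of $E$ from $G^M$ and let $D$ collect the negated
atoms of the finitely many rules involved. This is the support of a proof
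scheme in the sense of \cite{MNR94}.

Let $\Voc(P)$ be the set of constant and function symbols of $P$. Following
\cite{Bo01,Bo02}, an \emph{open program} $\Omega=\tup{P,F,O}$ consists of a
program $P$, a set $F$ of constant and function symbols disjoint from
$\Voc(P)$, and a set $O$ of \emph{open} predicates. Open predicates may occur
in the heads of $P$. A \emph{completion} is a program $P'\supseteq P$ such
that $\Voc(P')\subseteq\Voc(P)\cup F$ and every rule of $P'\setminus P$ has an
open head. The four open inferences are:
\begin{enumerate}
\item $\Omega\crd\Psi$ if some completion entails $\Psi$ credulously;
\item $\Omega\skp\Psi$ if every completion entails $\Psi$ skeptically;
\item (type I) $\Omega\mcs\Psi$ if some consistent completion entails $\Psi$
skeptically;
\item (type II) $\Omega\msc\Psi$ if every consistent completion entails $\Psi$
credulously.
\end{enumerate}
Hence $\Omega\skp\Psi$ iff $\Omega\not\crd\neg\Psi$, and $\Omega\msc\Psi$ iff
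$\Omega\not\mcs\neg\Psi$. We refer to these equivalences as \emph{duality}.

We assume $O\neq\emptyset$, since otherwise $P$ is the only completion. We also
assume that $P$ contains a constant; a dummy fact is tacitly added to
propositional programs for this purpose. The \emph{predicates of $\Omega$} are
those in $P$ or $O$. A \emph{sentence}, or query, is a closed first-order
formula built from these predicates and $\Voc(P)$. Its quantifiers range over
the Herbrand domain of the completion. It is \emph{existential}
(\emph{universal}) if it consists of a possibly empty existential (universal)
prefix and a quantifier-free matrix.

$\Omega$ is \emph{finite} if $P$, $F$ and $O$ are finite, and
\emph{function-free} if $\Voc(P)\cup F$ contains only constants. It has
\emph{finite domain} if $\Voc(P)\cup F$ is a finite set of constants.

\section{Mixed inference and abduction}
\label{sec:abd}

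In abduction under the generalized stable model semantics \cite{KM90}, a
program is extended with ground facts only. As far as a single stable model is
concerned, facts are as good as rules \cite[Lemma~3.1]{Bo02}. This is no longer
true when all the stable models of a completion matter.

\begin{example}\label{ex:basic}
Let $F=\emptyset$ and $O=\{o\}$. For
$P=\{q\leftarrow\neg r,\ r\leftarrow\neg q\}$, no set of open facts makes $q$ a
skeptical consequence. The rule $o\leftarrow\neg o,r$ does, and the resulting
completion is consistent. Thus $\mcs$ differs from its abductive counterpart,
the generalized skeptical consequence of \cite[Definition~3.6]{Bo02}.

Rules cannot remove every unwanted model, however. For
$P=\{q\leftarrow\neg o,\ o\leftarrow\neg q\}$, the stable model $\{o\}$
satisfies every rule with head $o$. By (P1) it survives in all completions. So
$\Omega\crd q$ and $\Omega\not\mcs q$.
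\end{example}

We first separate the choice of a domain from the choice of rules. A
\emph{vocabulary} of $\Omega$ is a set $V$ with
$\Voc(P)\subseteq V\subseteq\Voc(P)\cup F$. Let $H_V$ be its set of ground
terms and $P_V$ the instantiation of $P$ over $H_V$. Let $B_V$ be the set of
ground atoms built from $H_V$ and the predicates of $\Omega$, and let
$A_V\subseteq B_V$ be the nonempty set of open atoms. An \emph{extension} over
$V$ is a set of ground rules over $B_V$ whose heads are in $A_V$.

\begin{lemma}\label{lem:ext}
The families $\SM(P')$, where $P'$ is a completion with $\Voc(P')=V$, are
exactly the families $\SM(P_V\cup R)$, where $R$ is an extension over $V$.
\end{lemma}

\begin{proof}
Given $P'$, instantiate $P'\setminus P$ over $H_V$. Predicates outside $\Omega$
occur in no head. Deleting the rules in which they occur positively, and their
negative occurrences elsewhere, preserves the stable models and yields $R$.
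Conversely, given $R$, fix $a\in A_V$, a constant $c$ of $P$ and a new
predicate $w$. Add to $P\cup R$ the rule $a\leftarrow w(f(c,\ldots,c))$ for
each $f\in V$. These rules never fire, and they make the vocabulary equal
to~$V$.
\end{proof}

\begin{definition}
An interpretation $N\subseteq B_V$ is \emph{saturated} if $A_V\subseteq N$. For
$E\subseteq A_V$, let $\cS_V(E)$ be the set of saturated stable models of
$P_V\cup E$. Put
\[
\cS_V=\cS_V(\emptyset),\qquad
\cG_V=\bigcup_{E\subseteq A_V}\SM(P_V\cup E).
\]
\end{definition}

The members of $\cG_V$ are the generalized stable models over $H_V$. The second
part of the next lemma is Bonatti's lemma for a fixed vocabulary (see also
\cite[Lemma~3]{Wo08}).

\begin{lemma}\label{lem:bounds}
For every extension $R$ over $V$,
\[
\cS_V\subseteq\SM(P_V\cup R)\subseteq\cG_V .
\]
Moreover, $M\in\cG_V$ iff $M\in\SM(P_V\cup(M\cap A_V))$.
\end{lemma}

\begin{proof}
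A saturated interpretation satisfies $R$, so (P1) gives the first inclusion.
Let $M\in\SM(P_V\cup R)$ and $L=\LM(P_V^M\cup(M\cap A_V))$. Clearly
$L\subseteq M$. If the body of a rule of $R^M$ is contained in $L$, then its
head is in $M\cap A_V\subseteq L$. So $L$ is a model of $(P_V\cup R)^M$, whence
$L=M$. This proves the second inclusion. Taking for $R$ a set of facts proves
the last claim.
\end{proof}

Over a finite base, these two bounds and (P2) are the only constraints on a
completion. The rules (\ref{eq:support}) below are the folklore way of
representing an antichain (cf.\ \cite{MTT97} for default logic).

\begin{theorem}\label{thm:families}
Suppose that $B_V$ is finite. A family $\cM$ is the set of stable models of some
completion with vocabulary $V$ iff $\cM$ is an antichain and
$\cS_V\subseteq\cM\subseteq\cG_V$.
\end{theorem}

\begin{proof}
Necessity follows from (P2) and the two lemmas. For sufficiency, let $R$
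consist of the rules
\begin{align}
a&\leftarrow\neg(B_V\setminus M)
 &&(M\in\cM,\ a\in M\cap A_V),\label{eq:support}\\
a&\leftarrow N,\neg(B_V\setminus N)
 &&(N\subseteq B_V,\ N\notin\cM,\ a\in A_V\setminus N).\label{eq:kill}
\end{align}
Let $M\in\cM$. Since $\cM$ is an antichain, the reduct of (\ref{eq:support})
with respect to $M$ is $M\cap A_V$. The bodies of (\ref{eq:kill}) are false in
$M$. By Lemma~\ref{lem:bounds} and (P1), $M\in\SM(P_V\cup R)$.

Now suppose $N\in\SM(P_V\cup R)\setminus\cM$. As $N$ satisfies (\ref{eq:kill}),
it is saturated. Each rule (\ref{eq:kill}) contains the negation of its head,
so none survives in $R^N$. By (P2), $N$ is included in no member of $\cM$, so no
rule (\ref{eq:support}) survives either. Hence $N\in\cS_V\subseteq\cM$, a
contradiction.
\end{proof}

Over an infinite base a finite body cannot describe a whole interpretation, and
a further condition appears. It involves neighborhoods given by finite sets of
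negative literals, as in the topological study of stable models by Ferry
\cite{Fe95}.

\begin{theorem}\label{thm:char}
For every open program $\Omega$ and sentence $\Psi$, we have $\Omega\mcs\Psi$
iff there are a vocabulary $V$ and $M\in\cG_V$ such that
\begin{enumerate}
\item[(a)] $M$ satisfies $\Psi$;
\item[(b)] every member of $\cS_V$ satisfies $\Psi$;
\item[(c)] for each finite $E\subseteq A_V$ there is a finite
$D\subseteq B_V\setminus M$ such that every $N\in\cS_V(E)$ disjoint from $D$
satisfies $\Psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ext} we can work with extensions.

(Only if.) Suppose that all stable models of $P_V\cup R$ satisfy $\Psi$, and let
$M$ be one of them. Lemma~\ref{lem:bounds} gives $M\in\cG_V$, (a) and (b). If
there is $o\in A_V\setminus M$, then (c) holds vacuously with $D=\{o\}$.
Otherwise every finite $E\subseteq A_V$ is included in $M$. Apply (P3) to
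$P_V\cup R$, $M$ and $E$ to obtain $D$. Let $N\in\cS_V(E)$ be disjoint from $D$,
and let $L=\LM((P_V\cup R)^N)$. Since $N$ is saturated, it satisfies
$P_V\cup R$, so $L\subseteq N$. By the choice of $D$ we have $E\subseteq L$,
and therefore $N=\LM(P_V^N\cup E)\subseteq L$. Thus $N\in\SM(P_V\cup R)$, and
$N$ satisfies $\Psi$.

(If.) Suppose first that there is $o\in A_V\setminus M$. Let $R$ consist of
\begin{align*}
a&\leftarrow\neg o &&(a\in M\cap A_V),\\
a&\leftarrow\neg a,\ell &&(a\in A_V,\ \ell\text{ a literal over $B_V$ that is
false in }M).
\end{align*}
The reduct of the first group with respect to $M$ is $M\cap A_V$, and $M$
satisfies the second group. So $M\in\SM(P_V\cup R)$. Any other stable model $N$
makes one of the literals $\ell$ true, and hence is saturated. Then
$R^N=\emptyset$ and $N\in\cS_V$. By (a) and (b), all stable models
satisfy~$\Psi$.

Now suppose that $M$ is saturated. List $A_V$ as $a_1,a_2,\ldots$, with
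repetitions if it is finite, and let $E_j=\{a_1,\ldots,a_j\}$. A witness $D$ for
(c) remains a witness if finitely many atoms outside $M$ are added to it. As
$B_V$ is countable, there are finite sets
\[
\emptyset=D_0\subseteq D_1\subseteq D_2\subseteq\cdots,\qquad
\bigcup_j D_j=B_V\setminus M,
\]
such that $D_j$ is a witness for $E_j$. For $j=0$ this is condition (b). Let
\[
R=\{a_j\leftarrow\neg D_j\mid j\geq1\}\cup\{a\leftarrow\neg a\mid a\in A_V\}.
\]
Then $R^M=A_V$, so $M\in\SM(P_V\cup R)$ by Lemma~\ref{lem:bounds}. Let $N$ be
another stable model. It is saturated because of the second group of rules. By
(P2), $N\not\subseteq M$, so there is a largest $j\geq0$ with
$N\cap D_j=\emptyset$. Then $R^N=E_j$ and $N\in\cS_V(E_j)$. By the choice of
$D_j$, $N$ satisfies~$\Psi$.
\end{proof}

In the most common cases, condition (c) can be dropped.

\begin{lemma}\label{lem:drop}
If $H_V$ is finite or $\Psi$ is existential, then (a) implies (c) for every
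$M\in\cG_V$.
\end{lemma}

\begin{proof}
If $o\in A_V\setminus M$, take $D=\{o\}$. Otherwise $M\in\SM(P_V\cup A_V)$.
Under either hypothesis there are finite sets $I\subseteq M$ and
$D'\subseteq B_V\setminus M$ such that every interpretation that includes $I$
and is disjoint from $D'$ satisfies $\Psi$. Apply (P3) to $P_V\cup A_V$, $M$ and
$I$ to obtain $D''$, and let $D=D'\cup D''$. By (P1), each $N\in\cS_V(E)$ is a
stable model of $P_V\cup A_V$. If it is disjoint from $D$, then it includes $I$
and satisfies $\Psi$.
\end{proof}

\begin{corollary}\label{cor:collapse}
Suppose that some $p\in O$ occurs in no head of $P$. If $\Omega$ has finite
domain, or $\Psi$ is existential, or $p$ has positive arity, then
$\Omega\mcs\Psi$ iff $\Omega\crd\Psi$. With ``universal'' in place of
``existential'', $\Omega\msc\Psi$ iff $\Omega\skp\Psi$.
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:ext} and~\ref{lem:bounds}, $\Omega\crd\Psi$ iff (a) holds for
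some $V$ and $M\in\cG_V$. No $p$-atom is derivable from $P_V$, so
$\cS_V=\emptyset$ and (b) holds. If Lemma~\ref{lem:drop} does not apply, then
$H_V$ is infinite and $p$ has positive arity. In that case
$\cS_V(E)=\emptyset$ for all finite $E$, and (c) holds again. The second claim
follows by duality.
\end{proof}

\begin{example}\label{ex:c}
Condition (c) is needed in general. Let $F=\emptyset$, $O=\{o\}$,
$\Psi=\forall x\,q(x)$ and
\[
P=\{\,d(s(0)),\quad o\leftarrow\neg o,\quad q(x)\leftarrow\neg r(x),\quad
r(x)\leftarrow\neg q(x)\,\}.
\]
Here $\cS_V=\emptyset$, and exactly one $M\in\cG_V$ satisfies $\Psi$. Given a
finite $D$ disjoint from $M$, choose $r(t)\notin D$ and replace $q(t)$ by $r(t)$
in $M$. The result is in $\cS_V(\{o\})$, is disjoint from $D$, and falsifies
$\Psi$. Hence $\Omega\not\mcs\Psi$, although (a) and (b) hold.
\end{example}

\section{Mixed inference and ASP}
\label{sec:asp}

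Even cycles through negation generate $\cG_V$. This is the translation of Satoh
and Iwayama \cite{SI91}, on which the embedding of \cite{Bo02} is based. The
family $\cS_V$ is obtained by using odd cycles instead.

\begin{definition}
Let $U$ and $\bar p$, for $p\in O$, be new predicates. The programs $\Even_V$
and $\Odd_V$ both contain $P$ and the facts $U(f(x_1,\ldots,x_n))$ for all
$n$-ary $f\in V$, $n\geq 0$. In addition, for each $p\in O$,
\[
\begin{array}{lll}
\Even_V\text{ contains} & p(\vec x)\leftarrow\neg\bar p(\vec x), &
\bar p(\vec x)\leftarrow\neg p(\vec x);\\[2pt]
\Odd_V\text{ contains} & p(\vec x)\leftarrow\neg p(\vec x).
\end{array}
\]
\end{definition}

The $U$-facts only make the Herbrand domain equal to $H_V$. Neither program
depends on the query. The first two items below restate
\cite[Corollary~4.7]{Bo02}, where $V$ is guessed inside the program. We keep $V$
outside, because the two tests for mixed inference must share the same
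vocabulary.

\begin{theorem}\label{thm:embed}
Let $\Omega$ be an open program and $\Psi$ a sentence, and let $V$ range over
the vocabularies of $\Omega$.
\begin{enumerate}
\item $\Omega\crd\Psi$ iff, for some $V$, $\Even_V$ entails $\Psi$ credulously.
\item $\Omega\skp\Psi$ iff, for all $V$, $\Even_V$ entails $\Psi$ skeptically.
\item If $\Omega$ has finite domain or $\Psi$ is existential, then
$\Omega\mcs\Psi$ iff, for some $V$, $\Even_V$ entails $\Psi$ credulously and
$\Odd_V$ entails $\Psi$ skeptically.
\item If $\Omega$ has finite domain or $\Psi$ is universal, then
$\Omega\msc\Psi$ iff, for all $V$, $\Even_V$ entails $\Psi$ skeptically or
$\Odd_V$ entails $\Psi$ credulously.
\end{enumerate}
If $\Omega$ is finite and function-free, with $F=\{c_1,\ldots,c_k\}$, then $V$
can be restricted to the sets $\Voc(P)\cup\{c_1,\ldots,c_i\}$, $0\leq i\leq k$.
The resulting $2k+2$ programs can be computed in polynomial time.
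\end{theorem}

\begin{proof}
We disregard the $U$-atoms. A stable model of $\Even_V$ contains $\bar a$ iff it
does not contain $a$, for each $a\in A_V$. So it has the form $M\cup\bar M$,
where $M\subseteq B_V$ and $\bar M=\{\bar a\mid a\in A_V\setminus M\}$. The
reduct with respect to such a set is $P_V^M\cup(M\cap A_V)\cup\bar M$. By
Lemma~\ref{lem:bounds}, the set is stable iff $M\in\cG_V$.

Every model of $\Odd_V$ is saturated, and the reduct with respect to a saturated
$N$ is $P_V^N$. So the stable models of $\Odd_V$ are the members of $\cS_V$.

Item~1 now follows from Lemmas~\ref{lem:ext} and~\ref{lem:bounds}, and item~3
from Theorem~\ref{thm:char} and Lemma~\ref{lem:drop}. Items~2 and~4 follow by
duality. For the last claim, two vocabularies with equally many constants from
$F$ differ by a renaming that fixes $P$ and $\Psi$, so they give the same
answers.
\end{proof}

\begin{example}
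Let $P=\{o(a),\ q\leftarrow\neg r,\ r\leftarrow\neg q\}$, $F=\{b\}$ and
$O=\{o\}$. For both vocabularies, $\Even_V$ entails $q$ credulously.
$\Odd_{\{a\}}$ has a stable model without $q$, whereas $\Odd_{\{a,b\}}$ is
inconsistent. So $\Omega\mcs q$, and every witnessing completion must mention
$b$. One of them is $P\cup\{o(b)\leftarrow\neg o(b),r\}$.
\end{example}

The next lemma is a converse of the embedding. It shows that the $2k+2$ tests
can encode unrelated ASP problems.

\begin{lemma}\label{lem:gadget}
Given finite function-free programs $Q_0,Q'_0,\ldots,Q_k,Q'_k$, one can
construct in polynomial time a finite function-free
$\Omega=\tup{P,F,\{o\}}$, with $|F|=k$ and propositional atoms $o,q$, such that
$\Omega\mcs q$ iff for some $i$, $Q_i$ is consistent and $Q'_i$ is inconsistent.
If $k=0$ and $Q_0,Q'_0$ are ground, then $P$ is ground.
\end{lemma}

\begin{proof}
Rename predicates so that no two of the given programs share one. All predicates
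introduced below are new, and $F$ consists of $k$ new constants. For each given
program $Q$ and each constant $c$ of $Q$, put in $P$ the facts $d_Q(c)$ and
$\pr{old}(c)$. Put in $P$ each rule of $Q$, after adding $d_Q(x)$ to its body for
each of its variables $x$. Add also $n_i,q$ to the body if $Q$ is $Q_i$, and
$n_i,o$ if $Q$ is $Q'_i$. Finally, include
\[
\begin{array}{ll}
q\leftarrow\neg o,\qquad o\leftarrow\neg q,\qquad \pr{eq}(x,x),\qquad g_0,\\[2pt]
g_i\leftarrow\neg\pr{old}(x_1),\ldots,\neg\pr{old}(x_i),\
 \{\neg\pr{eq}(x_j,x_l)\}_{1\leq j<l\leq i} & (1\leq i\leq k),\\[2pt]
n_i\leftarrow g_i,\neg g_{i+1} & (0\leq i\leq k),
\end{array}
\]
omitting $\pr{eq}(x,x)$ if $k=0$.

Let $V$ contain exactly $i$ constants from $F$, and let $E\subseteq\{o\}$. We
evaluate $P_V\cup E$ bottom-up, by splitting \cite{LT94}. The rules for $d_Q$,
$\pr{old}$, $\pr{eq}$, $g_j$ and $n_j$ are stratified, and make $n_j$ true just
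for $j=i$. If $E=\emptyset$, then either $q$ alone or $o$ alone can be chosen. If
$E=\{o\}$, then $q$ is false. When $q$ is true, what remains of the program is
the instantiation of $Q_i$ over its own constants. When $o$ is true, it is that
of $Q'_i$. So some member of $\cG_V$ contains $q$ iff $Q_i$ is consistent.
Moreover, no member of $\cS_V$ contains $q$, and $\cS_V=\emptyset$ iff $Q'_i$ is
inconsistent. Apply Theorem~\ref{thm:char} and Lemma~\ref{lem:drop}.
\end{proof}

For a class $\mathcal C$, level $\mathrm{BH}_{2m}(\mathcal C)$ of the Boolean
hierarchy \cite{CG88} consists of the unions of $m$ differences of languages in
$\mathcal C$. In particular $\mathrm{DP}=\mathrm{BH}_2(\mathrm{NP})$. The class
$\Ppar$ consists of the languages decidable in polynomial time with nonadaptive
queries to a NEXP oracle. Arities are written in unary. Recall that consistency
of finite normal programs is NP-complete in the ground case and NEXP-complete in
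the function-free case \cite{DEGV01}.

\begin{theorem}\label{thm:complexity}
For finite function-free $\Omega$, deciding $\Omega\mcs\Psi$ is complete, under
polynomial many-one reductions, for
\begin{enumerate}
\item $\mathrm{DP}$, if $P$ and $\Psi$ are ground;
\item $\mathrm{BH}_{2k+2}(\mathrm{NEXP})$, if $|F|=k$ for a fixed $k\geq0$;
\item $\Ppar$, in general.
\end{enumerate}
Hardness holds with one propositional open predicate and an atomic query.
Deciding $\Omega\msc\Psi$ is complete for the complementary classes.
\end{theorem}

\begin{proof}
(Membership.) Credulous entailment of a sentence from a function-free program is
in NEXP: guess an interpretation, and check stability and truth in exponential
time. Skeptical entailment is therefore in coNEXP, and Theorem~\ref{thm:embed}
gives the upper bounds in 2 and~3.

In case 1 we have $P_V=P$. If some member of $\cG_V$ satisfies $\Psi$, then so
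does one that contains only atoms of $P$ or $\Psi$, because other open facts can
be discarded. So this test is in NP and does not depend on $V$. The family
$\cS_V=\{N\in\SM(P)\mid A_V\subseteq N\}$ shrinks as $V$ grows, so it suffices to
consider $V=\Voc(P)\cup F$. To refute (b), guess $N\in\SM(P)$ falsifying $\Psi$,
and check that it has $|A_V|$ open atoms. Hence (b) is in coNP.

(Hardness.) Cases 1 and 2 follow directly from Lemma~\ref{lem:gadget}. For case~3
we use the standard census argument (cf.\ \cite{He89}). Suppose that on input $x$
a polynomial-time machine asks the nonadaptive queries $y_1,\ldots,y_k$ to
$K\in\mathrm{NEXP}$, and let $J=\{j\mid y_j\in K\}$. Let $(x,i)\in K_1$ iff there
is $I\subseteq J$ with $|I|=i$ such that the machine accepts when exactly the
queries indexed by $I$ are answered positively. Let $(x,i)\in K_2$ iff $|J|>i$.
Both languages are in NEXP. If $(x,i)\in K_1\setminus K_2$, then $I=J$.
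Therefore $x$ is accepted iff $(x,i)\in K_1\setminus K_2$ for some $i\leq k$.
Reduce $(x,i)\in K_1$ and $(x,i)\in K_2$ to the consistency of programs $Q_i$ and
$Q'_i$, and apply Lemma~\ref{lem:gadget}.

The claim on $\msc$ follows by duality.
\end{proof}

We can now say exactly when one ASP call is enough.

\begin{corollary}\label{cor:conj}
Consider polynomial many-one reductions from either form of mixed inference, on
finite function-free open programs, to credulous or to skeptical entailment from
finite function-free normal programs.
\begin{enumerate}
\item Such a reduction exists iff $\mathrm{NEXP}=\mathrm{coNEXP}$.
\item If programs and sentences are required to be ground on both sides, then it
exists iff $\mathrm{NP}=\mathrm{coNP}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\mathcal C$ be NEXP or NP, respectively. The two target problems are
complete for $\mathcal C$ and co$\mathcal C$. Mixed inference is hard for both
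classes, so a reduction makes them equal. Conversely, if they are equal, then the
answers to all oracle queries can be guessed and verified, so mixed inference is
in $\mathcal C=\mathrm{co}\mathcal C$.
\end{proof}

Bonatti also asked for an embedding into abduction frameworks. Despite
Example~\ref{ex:basic}, a single framework suffices if explanations are cautious.
Say that a program $T$ with a set of abducible predicates \emph{cautiously
explains} a sentence if, for some set $E$ of ground abducible atoms over the
Herbrand domain of $T$, the program $T\cup E$ is consistent and entails the
sentence skeptically. Let $\Psi^U$ be $\Psi$ with its quantifiers relativized
to~$U$.

\begin{proposition}\label{pro:abd}
From a finite function-free $\Omega$ one can compute in polynomial time a
function-free program $T$ and a set of abducible predicates such that, for every
sentence $\Psi$, $\Omega\mcs\Psi$ iff $T$ cautiously explains $\Psi^U$.
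\end{proposition}

\begin{proof}
The abducibles are a new predicate $\pr{sel}$ and a new copy $p^*$ of each
predicate $p$ of $\Omega$. $T$ contains the rules of $P$, with $U(x)$ added to
the body for each variable $x$, and the following rules, where $U(\vec x)$
abbreviates $U(x_1),\ldots,U(x_n)$:
\[
\begin{array}{ll}
U(c) & (c\in\Voc(P)),\\
U(c)\leftarrow\pr{sel}(c) & (c\in F),\\
\pr{on}\leftarrow\neg\pr{off},\qquad \pr{off}\leftarrow\neg\pr{on},\\
p(\vec x)\leftarrow\pr{off},\neg p(\vec x),U(\vec x) & (p\in O),\\
p(\vec x)\leftarrow\pr{on},p^*(\vec x),U(\vec x) & (p\in O),\\
z\leftarrow\neg z,\pr{on},p(\vec x),\neg p^*(\vec x)
 & (p\text{ a predicate of }\Omega).
\end{array}
\]
A set $E$ determines a vocabulary $V$, the extension of $U$, and an
interpretation $M=\{p(\vec t\,)\in B_V\mid p^*(\vec t\,)\in E\}$. Every pair
$(V,M)$ arises in this way. Restrict the stable models of $T\cup E$ to $B_V$.
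Those containing $\pr{off}$ give $\cS_V$. Those containing $\pr{on}$ give the
stable models of $P_V\cup(M\cap A_V)$ that are included in $M$. The resulting
family always lies between $\cS_V$ and $\cG_V$. If $M\in\cG_V$, then it equals
$\cS_V\cup\{M\}$, by Lemma~\ref{lem:bounds} and (P2). So $T$ cautiously explains
$\Psi^U$ iff (a) and (b) hold for some $V$ and $M\in\cG_V$. Apply
Theorem~\ref{thm:char} and Lemma~\ref{lem:drop}.
\end{proof}

\section{Mixed inference and function symbols}
\label{sec:fun}

A finite open program has finitely many vocabularies. So even with function
symbols, Theorem~\ref{thm:embed} reduces type~I inference of an existential query
to finitely many ASP calls. Example~\ref{ex:c} shows that this reduction fails
for universal queries. We now prove that every reduction does.

Fix a uniformly computable sequence $T_0,T_1,\ldots$ of trees of finite sequences
of natural numbers such that
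\[
W=\{n\mid T_n\text{ has no infinite path}\}
\]
is $\Pi^1_1$-complete, and thus many-one equivalent to Kleene's $\mathcal O$. A
set of numbers is in $\Sigma^1_1(W)$ if it has a $\Sigma^1_1$ definition with
parameter $W$. We use the following standard facts \cite{Ro67}. The $\Sigma^1_1$
relations are closed under conjunction, disjunction and number quantifiers. Each
of them can be written as $\exists Y\,\theta$, where $Y$ ranges over sets of
numbers and $\theta$ is $\Pi^0_2$. First-order satisfaction in a countable
structure is $\Delta^1_1$, uniformly in the sentence and the structure. Some set
in $\Sigma^1_1(W)$ is not hyperarithmetical in $W$. We also use the fact that
every decidable relation on numbers is the extension of a predicate in the least
model of a finite negation-free program over $0$ and the successor symbol $s$
\cite{Ap90}.

\begin{theorem}\label{thm:hyper}
The problem $\Omega\mcs\Psi$, for finite open programs $\Omega$ and sentences
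$\Psi$, is $\Sigma^1_1(W)$-complete under computable many-one reductions.
Hardness holds with $\Voc(P)=\{0,s\}$, $F=\emptyset$, one unary open predicate,
and a fixed universal sentence.
\end{theorem}

\begin{proof}
(Membership.) There are finitely many vocabularies. The relations $M\in\cG_V$
and $N\in\cS_V(E)$ are arithmetical, uniformly in $\Omega$, $V$ and the finite
set $E$; for the first one use Lemma~\ref{lem:bounds}. Hence the statement
``every $N\in\cS_V(E)$ disjoint from $D$ satisfies $\Psi$'' is a $\Pi^1_1$
property of the finite object $(\Omega,\Psi,V,E,D)$, and is decidable with oracle
$W$. Condition (b) is its instance $E=D=\emptyset$, and condition (c) is
arithmetical in $M$ and $W$. So the criterion of Theorem~\ref{thm:char} is
$\Sigma^1_1(W)$.

(Hardness.) Let $Z=\{e\mid\varphi(e,W)\}$, where $\varphi$ is $\Sigma^1_1$. The
model $M$ will contain a guess for $W$, and condition (c) will verify that the
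guessed trees have no infinite path.

\emph{Step 1: a normal form.} $W$ is the only set $Y\subseteq W$ such that $T_n$
has an infinite path for every $n\notin Y$. The latter requirement on $Y$ is
$\Sigma^1_1$, and so is its conjunction with $\varphi(e,Y)$. Therefore, for some
$\Pi^0_2$ relation $\theta$,
\begin{equation}\label{eq:nf}
e\in Z\quad\text{iff}\quad
\exists Y\,\exists Y'\,\bigl(Y\subseteq W\wedge\theta(e,Y,Y')\bigr).
\end{equation}

\emph{Step 2: challenges.} For a set $X$ of numbers let
$X_i=\{n\mid 3n+i\in X\}$, $i=0,1,2$. Let $\pi$ be a computable pairing
bijection. Say that $X$ \emph{challenges} $n$ if $X_2\neq\emptyset$ and
$\min X_2=\pi(n,z)$ for some $z$. Let $C_e$ be the class of all $X$ such that
\begin{itemize}
\item $\theta(e,X_0,X_1)$ holds, and
\item if $X$ challenges $n$, then $n\in X_0$, the set $X_2=\{m_0<m_1<\cdots\}$ is
infinite, and $(m_{j+1}-m_j-1)_{j\geq0}$ is a path of $T_n$.
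\end{itemize}
The condition on $X_2$ says that for all $n,z,l$, if $\pi(n,z)=\min X_2$, then
$X_2$ has at least $l+1$ elements and its first $l$ gaps form a node of $T_n$.
Thus $X\in C_e$ is a $\Pi^0_2$ relation. Identify binary strings with numbers,
the empty string being $0$, and sets with their characteristic sequences. There
is a decidable relation $\rho$ such that $X\in C_e$ iff for every $x$ some finite
prefix $u$ of $X$ satisfies $\rho(e,x,u)$.

\emph{Step 3: the program.} For $i=0,1$, let $\pr{ext}_i(u,x,v)$ mean that $u$
has length $x$ and $v$ is $u$ followed by $i$. Let $\pr{ch}(u,n)$ mean that $u$
has a $1$ in some position congruent to $2$ modulo $3$, and that the first such
position is $3\pi(n,z)+2$ for some $z$. Let $\Delta$ be a finite negation-free
program over $0,s$ that defines $\rho$, $\pr{ext}_0$, $\pr{ext}_1$ and $\pr{ch}$.
The program $P_e$ consists of $\Delta$ and the following rules for new
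predicates:
\[
\begin{array}{ll}
\pr{in}(x)\leftarrow\neg\pr{out}(x) & \pr{out}(x)\leftarrow\neg\pr{in}(x)\\
\pr{pre}(v)\leftarrow\pr{pre}(u),\pr{ext}_1(u,x,v),\pr{in}(x) & \pr{pre}(0)\\
\pr{pre}(v)\leftarrow\pr{pre}(u),\pr{ext}_0(u,x,v),\pr{out}(x)\\
\pr{ok}(x)\leftarrow\pr{pre}(u),\rho(e,x,u) & \pr{ok}(x)\leftarrow\neg\pr{ok}(x)\\
o(x)\leftarrow o(y),\pr{pre}(u),\pr{ch}(u,y) & o(x)\leftarrow\neg o(x).
\end{array}
\]
Let $\Omega_e=\tup{P_e,\emptyset,\{o\}}$, whose only vocabulary is $V=\{0,s\}$,
and let
\[
\Psi=\forall u\,\forall y\,\neg(\pr{pre}(u)\wedge\pr{ch}(u,y)).
\]

For a set $X$, let $M_X$ consist of the least model of $\Delta$, the atoms
$\pr{in}(n)$ for $n\in X$ and $\pr{out}(n)$ for $n\notin X$, the atoms
$\pr{pre}(u)$ for the prefixes $u$ of $X$, and all atoms $\pr{ok}(n)$ and $o(n)$.
The odd cycle on $o$ makes every member of $\cG_V$ saturated, so $\cG_V$ is the
set of stable models of $P_e\cup A_V$. Such a model is determined by the
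extension $X$ of $\pr{in}$. The odd cycle on $\pr{ok}$ requires each
$\pr{ok}(n)$ to be derived from a prefix of $X$. Hence
$\cG_V=\{M_X\mid X\in C_e\}$. Moreover, $M_X$ satisfies $\Psi$ iff
$X_2=\emptyset$.

\emph{Step 4: correctness.} Let $E\subseteq A_V$ be finite and $X\in C_e$. In the
reduct of $P_e\cup E$ with respect to $M_X$, an open atom outside $E$ can be
derived only from an atom $o(n)$ such that $X$ challenges $n$, and such an atom
yields all the open atoms. Therefore
\[
M_X\in\cS_V(E)\quad\text{iff}\quad
X\text{ challenges some $n$ with }o(n)\in E.
\]
In particular $\cS_V=\emptyset$, so (b) holds, and no member of $\cS_V(E)$
satisfies $\Psi$.

Now fix $X\in C_e$ with $X_2=\emptyset$. Taking finite unions of witnesses, we
see that (c) holds for $M_X$ iff the following holds for every $n$:
\begin{quote}
$(*_n)$\quad some finite $D$ disjoint from $M_X$ meets every $M_{X'}$ such that
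$X'\in C_e$ challenges $n$.
\end{quote}
If $n\in W$, then no member of $C_e$ challenges $n$, and $D=\emptyset$ works. If
$n\notin X_0$, then $D=\{\pr{in}(3n)\}$ works.

If $n\in X_0\setminus W$, fix an infinite path of $T_n$. For each $z$, let $X^z$
have the same components $X_0,X_1$ as $X$, and a last component whose minimum is
$\pi(n,z)$ and whose gaps encode that path. Then $X^z\in C_e$ challenges $n$, and
it agrees with $X$ below $3\pi(n,z)+2$. This bound tends to infinity with $z$.
Whether a given atom belongs to $M_{X'}$ depends only on a fixed finite prefix of
$X'$. So every finite $D$ disjoint from $M_X$ is also disjoint from $M_{X^z}$ for
large $z$, and $(*_n)$ fails.

Thus (c) holds for $M_X$ iff $X_0\subseteq W$. By Theorem~\ref{thm:char},
$\Omega_e\mcs\Psi$ iff $\theta(e,X_0,X_1)$ holds for some $X_0\subseteq W$ and
some $X_1$. By (\ref{eq:nf}), this is equivalent to $e\in Z$.
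\end{proof}

\begin{corollary}\label{cor:none}
On finite open programs, neither type~I inference of universal sentences nor
type~II inference of existential sentences is decidable with an oracle for
credulous and skeptical entailment of first-order sentences from finite normal
programs with function symbols.
\end{corollary}

\begin{proof}
The oracle problems are $\Sigma^1_1$ and $\Pi^1_1$, so they are decidable from
$W$. A $\Sigma^1_1(W)$-hard set is not even hyperarithmetical in $W$. Type~II
follows by duality.
\end{proof}

\section{Summary and Conclusions}
\label{sec:conc}

Over a finite Herbrand base, a completion can select any antichain of generalized
stable models, provided that it keeps the stable models of $P$ in which every
open atom is true (Theorem~\ref{thm:families}). Adding a test for those models
extends the embedding of \cite{Bo02} from two forms of open inference to all
four, whenever the domain is finite (Theorem~\ref{thm:embed}). For finite
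function-free programs, mixed inference can therefore be computed with ordinary
ASP engines, or with one call to cautious abduction
(Proposition~\ref{pro:abd}).

The status of Bonatti's conjecture depends on the class of programs and on the
kind of reduction. For finite function-free programs, a polynomial reduction with
several independent calls always exists. If some open predicate occurs in no
head, as is common in abduction, then mixed inference from these programs is just
credulous or skeptical open inference (Corollary~\ref{cor:collapse}). Without
that assumption, a single function-free call suffices iff
$\mathrm{NEXP}=\mathrm{coNEXP}$ (Corollary~\ref{cor:conj}). With function symbols
and arbitrary queries, there is no computable reduction at all
(Corollary~\ref{cor:none}).

For ground programs and queries, allowing arbitrary rules as hypotheses makes the
problem DP-complete, whereas with facts alone it is $\Sigma^p_2$-complete
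\cite{EGL97}. Our proofs use the full freedom that the definition of completion
gives: odd cycles, access to every predicate and, over infinite domains,
infinitely many rules. It would be interesting to characterize mixed inference
when the bodies of the new rules are confined to a given alphabet, as in
\cite{Wo08}, or when the completions of a program with function symbols must be
finite.

\end{document}
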